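\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\EM}{E_{\rm M}}
\newcommand{\RM}{R_{\rm M}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\val}{\mathrm{val}}

\begin{document}
\title{Shapes and discontinuities of Marton's error exponent\\ for fixed-length lossy source coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marton's error exponent for lossy source coding is monotone in the rate, and by a counterexample of Ahlswede it need not be continuous. This paper asks which functions occur. We prove that every positive, non-decreasing $C^2$ function on an interval $[0,E_0]$ is exactly the inverse function of Marton's exponent on that interval, for some finite source alphabet and some compact reproduction alphabet. When both alphabets are finite, every finite staircase can be approximated with a true discontinuity at each step, using a uniform source and three distortion values. Hence the limits of Marton's exponents are precisely the non-decreasing functions. Up to an affine change of the rate axis, both the exact and the staircase realizations are possible with three source letters. Two further results assume finite alphabets, a positive distortion level, and a zero-distortion reproduction for each source letter. First, with two source letters or two distortion values, the exponent is continuous between rate zero and the maximum rate. Second, at a discontinuity at a rate $R>0$, the best codes with $\e^{nR}$ words attain exactly the lower of the two one-sided limits.
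\end{abstract}

\section{Introduction}
Consider a binary source with $P(1)=p<1/2$, Hamming distortion, and a distortion level $\Delta<p$. Its optimal error exponent at a rate $R$ is
\begin{align}
D_2(q\|p),\qquad\text{where } q\in[p,1/2] \text{ solves } h(q)-h(\Delta)=R .
\end{align}
Here $h$ is the binary entropy, $D_2$ is the binary divergence, and logarithms are natural. This curve is continuous and convex. Marton~\cite{Marton} found the exponent of a general discrete memoryless source (DMS). Ahlswede~\cite{Ahlswede} showed that it can be discontinuous, because the rate distortion function may have a local maximum in the source distribution that is not global. He also showed that this does not happen for Hamming distortion.

Later work has largely concerned computation. Arimoto's algorithm~\cite{Arimoto} returns Blahut's exponent~\cite{Blahut}, which is only the lower convex envelope of Marton's~\cite{ArikanMerhav}. Jitsumatsu~\cite{Jitsumatsu,JitsumatsuLong} gave an exact two-parameter expression for the inverse function of Marton's exponent, also known as the rate-reliability-distortion function~\cite{Harutyunyan}. Ye et al.~\cite{Ye} proposed a faster algorithm. A discontinuity of the exponent appears as a flat piece of its inverse. The two examples plotted in~\cite{Jitsumatsu} each have one discontinuity, and the smaller has $520$ source letters. These plots raise three questions. Which curves can occur? How simple can a discontinuous example be? Which exponent do codes attain at the discontinuity itself?

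Our main result, Theorem~\ref{thm:main}, is that every positive, non-decreasing $C^2$ function on $[0,E_0]$ is the inverse function of Marton's exponent on that interval. The source alphabet is finite and the reproduction alphabet is compact. For finite reproduction alphabets such an exact statement is impossible, but every staircase can be approximated with true discontinuities, using three distortion values (Theorem~\ref{thm:values}). If the rate axis may be shifted and rescaled, three source letters suffice (Theorem~\ref{thm:letters}). For finite alphabets, and under the standard assumptions of Section~\ref{sec:def}, two letters or two values never give a discontinuity at an interior rate (Theorem~\ref{thm:two}). The smallest source alphabet for Ahlswede's phenomenon therefore has exactly three letters. Under the same assumptions, Theorem~\ref{thm:atjump} gives the optimal exponent at a discontinuity. To the best of our knowledge, these results are new.

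Several ingredients are known. Choosing a distortion measure so that one given test channel is optimal is the device of Gastpar, Rimoldi and Vetterli~\cite{Gastpar}. Here a single distortion measure has to do this for a continuum of sources at once. The use of a uniform group component, whose distortion depends on a state that the decoder never learns, follows Martinian, Wornell and Zamir~\cite{Martinian}. The linear program in Section~\ref{sec:jump} is the case $\mu=0$ of the expression in~\cite{Jitsumatsu}.

\section{The error exponent and its inverse function}\label{sec:def}
Throughout the paper, the source alphabet $\X$ is finite, $P(x)>0$ for all $x$, and $\Delta>0$. The distortion measure satisfies $0\le d(x,y)<\infty$, and for every $x$ there is a $y\in\Y$ with $d(x,y)=0$. We call $\Y$ \emph{compact} if the vectors $d(\cdot,y)$ form a compact subset of $\mathbb R^{\X}$. Define
\begin{align}
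R(\Delta|Q)&=\inf\{I(Q,W):\ \Ex[d(X,Y)]\le\Delta\},\\
\EM(R)&=\inf\{D(Q\|P):\ R(\Delta|Q)\ge R\},\\
\RM(E)&=\sup\{R(\Delta|Q):\ D(Q\|P)\le E\},
\end{align}
where $W$ ranges over test channels with finitely many outputs. Thus $\EM$ is Marton's exponent and $\RM$ is its inverse function. We have $\EM(R)=\infty$ for $R>R_{\max}:=\sup_Q R(\Delta|Q)$. A \emph{jump} is a rate $R\in(0,R_{\max})$ with $\EM(R)<\EM(R+)$.

For finite $\Y$ we use the parametric expression (see~\cite{CK} or~\cite[Lemma 2]{Jitsumatsu})
\begin{align}
R(\Delta|Q)=\max_{\nu\ge0}\,[g(\nu,Q)-\nu\Delta],\qquad
g(\nu,Q)=\min_{p\in\mathcal P(\Y)}-\sum_xQ(x)\log\sum_yp(y)\e^{-\nu d(x,y)}. \label{eq:param}
\end{align}
The function $g$ is continuous, and it is concave in $Q$. Since $0\le g\le\log|\Y|$, the maximum may be restricted to $\nu\le(\log|\Y|)/\Delta$. The following facts are immediate consequences. Part b) is the symmetrization used by Ahlswede.

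\begin{property}\label{prop:basic}
Let $\Y$ be finite.
\begin{enumerate}[a)]
\item $R(\Delta|Q)$ is continuous in $Q$. The extrema defining $\RM(E)$, and $\EM(R)$ for $R\le R_{\max}$, are attained. The function $\EM$ is non-decreasing and left-continuous.
\item Suppose a finite group acts on $\X$ and $\Y$ and preserves $d$ and $P$. Then averaging $Q$ over the group neither decreases $R(\Delta|Q)$ nor increases $D(Q\|P)$.
\end{enumerate}
\end{property}

Let $P_{\rm e}(n,M)$ be the minimum, over codebooks of at most $M$ words in $\Y^n$, of the $P^n$-probability that no codeword is within distortion $n\Delta$ of the source word. For finite $\Y$, Marton's theorem~\cite{Marton,CK} and left-continuity give the following. If $n^{-1}\log M_n\to R>0$, then
\begin{align}
\EM(R)\le\liminf_{n\to\infty}\frac{-\log P_{\rm e}(n,M_n)}{n}
\le\limsup_{n\to\infty}\frac{-\log P_{\rm e}(n,M_n)}{n}\le\EM(R+). \label{eq:marton}
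\end{align}

Our lower bounds on the rate distortion function come from a classical dual bound~\cite{Berger}, valid for any $\Y$. Its proof is recalled in the Appendix.

\begin{lemma}\label{lem:dual}
Suppose that $\nu\ge0$ and $j:\X\to\mathbb R$ satisfy
\begin{align}
\sum_xQ(x)\,\e^{\,j(x)+\nu(\Delta-d(x,y))}\le1\qquad\text{for all }y\in\Y. \label{eq:dual}
\end{align}
Then $R(\Delta|Q)\ge\Ex_Q[j]$.
\end{lemma}

\begin{definition}
A \emph{staircase} consists of numbers $0=r_0<r_1<\dots<r_m$ and $0=e_0<e_1<\dots<e_m$. Let $\epsilon>0$ be less than half of every difference $r_i-r_{i-1}$ and $e_i-e_{i-1}$. A non-decreasing function $F$ \emph{follows the staircase within $\epsilon$} if there are $R_1,\dots,R_m$ such that
\begin{align}
|R_i-r_i|\le\epsilon,\qquad F(R_i)\le e_{i-1}+\epsilon,\qquad F(R_i+)\ge e_i-\epsilon\qquad(1\le i\le m). \label{eq:stair}
\end{align}
\end{definition}

Such an $F$ is discontinuous at every $R_i$, and it stays within $\epsilon$ of $e_i$ on $(R_i,R_{i+1}]$.

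\begin{remark}\label{rem:test}
For $F=\EM$ and $R_i=\RM(e_i-\epsilon)$, the third inequality in (\ref{eq:stair}) holds automatically. The second holds if some $Q$ attaining $\RM(e_i-\epsilon)$ has $D(Q\|P)\le e_{i-1}+\epsilon$.
\end{remark}

\section{Main Result}\label{sec:main}
Fix $E_0>0$ and a non-decreasing function $r\in C^2[0,E_0]$ with $r(0)>0$. We shall construct a source with $\RM=r$ on $[0,E_0]$.

The obstacle is that $R(\Delta|Q)-H(Q)$ is always convex in $Q$, so the rate distortion function can bend downward no faster than the entropy. We therefore use a family of distributions that travels a long way while its divergence from $P$ grows slowly. The construction has four steps.

\subsubsection{An exponential family with many scales}
Choose an integer $K_0$ so large that $\delta_0=14/K_0$ satisfies
\begin{align}
\delta_0\max|r''|\le1,\qquad \delta_0+\sqrt{\delta_0}<r(0). \label{eq:K0}
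\end{align}
Take an integer $K>1+K_0\e^{E_0}$. On $[K]=\{1,\dots,K\}$, put $G(z)=2^{-z}$ for $z\le K-K_0$ and $G(z)=0$ otherwise. For $\beta\ge0$, define the distribution
\[
q_\beta(z)=\e^{-\beta G(z)}/Z_\beta .
\]
Let $\mu_\beta$ and $\sigma_\beta^2>0$ be the mean and variance of $G$ under $q_\beta$. Let $H_\beta$ be the entropy of $q_\beta$, and put $D_\beta=D(q_\beta\|q_1)=-H_\beta+\mu_\beta+\log Z_1$. Then
\begin{align}
\frac{d\mu_\beta}{d\beta}=-\sigma_\beta^2,\qquad
\frac{dH_\beta}{d\mu_\beta}=\beta,\qquad
\frac{dD_\beta}{d\mu_\beta}=1-\beta. \label{eq:deriv}
\end{align}

The nonzero numbers $t=\beta G(z)$ form a geometric sequence of ratio $1/2$, and $t^2\e^{-t}\le\min\{t^2,6/t\}$. Summing separately over $t\le1$ and $t>1$ gives $\sum t^2\e^{-t}\le4/3+12$. Since $Z_\beta\ge K_0$, we obtain
\begin{align}
\beta^2(\mu_\beta^2+\sigma_\beta^2)\le\delta_0\qquad\text{for all }\beta\ge0. \label{eq:small}
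\end{align}

On $[1,\infty)$, $D_\beta$ increases from $0$ to $\log(Z_1/K_0)\ge\log((K-1)/K_0)>E_0$. Let $\bar\beta>1$ satisfy $D_{\bar\beta}=E_0$. On $[0,1]$ we have $D_\beta\le D_0\le\mu_0\le1/K\le\delta_0$.

\subsubsection{A convex potential}
For $\beta\in[0,\bar\beta]$, define a target rate $f_\beta$ and a slope $\nu_\beta$ by
\begin{align}
(f_\beta,\ \nu_\beta)=
\begin{cases}
\bigl(r(0)-D_\beta,\ \ 1\bigr), & 0\le\beta\le1,\\
\bigl(r(D_\beta),\ \ \beta+(\beta-1)r'(D_\beta)\bigr), & 1\le\beta\le\bar\beta .
\end{cases}
\end{align}
Put $F_\beta=f_\beta-H_\beta$. By (\ref{eq:deriv}), $dF_\beta/d\mu_\beta=-\nu_\beta$. For $\beta>1$, (\ref{eq:K0}) and (\ref{eq:small}) give
\[
\frac{d\nu_\beta}{d\beta}=1+r'(D_\beta)+(\beta-1)^2\sigma_\beta^2\,r''(D_\beta)\ge0 .
\]
Hence $\nu_\beta\ge1$, and $F_\beta$ is a convex function of $\mu_\beta$. Its derivative is Lipschitz, with some constant $\Lambda>0$. Integrating this monotone Lipschitz derivative yields
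\begin{align}
F_s-F_t+\nu_t(\mu_s-\mu_t)\ge\frac{(\nu_t-\nu_s)^2}{2\Lambda}\qquad(s,t\in[0,\bar\beta]). \label{eq:bregman}
\end{align}

The rate to be spent on the state $z$ is
\begin{align}
\rho_\beta(z)=F_\beta-\log q_\beta(z)=f_\beta+\beta(G(z)-\mu_\beta). \label{eq:rho}
\end{align}
By (\ref{eq:K0}) and (\ref{eq:small}), $\rho_\beta(z)\ge r(0)-\delta_0-\sqrt{\delta_0}>0$. All these numbers therefore lie in a compact interval $[\rho_-,\rho_+]\subset(0,\infty)$.

\subsubsection{Nearly flat test channels}
We need test channels that carry a prescribed amount of information with almost no fluctuation. Write $\langle\cdot\rangle$ for the average over $\mathbb Z_N$.

\begin{lemma}\label{lem:kernel}
Let $0<\rho_-\le\rho_+$, $\Theta\ge1$ and $\delta>0$. For every sufficiently large $N$ there are functions $k_\rho:\mathbb Z_N\to(0,\infty)$, $\rho\in[\rho_-,\rho_+]$, bounded away from zero uniformly in $\rho$, such that
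\begin{gather}
\langle k_\rho\rangle=1,\qquad \langle k_\rho\log k_\rho\rangle=\rho,\qquad \log k_\rho\le\rho+1,\notag\\
\log\langle k_\rho^{\,\theta}\rangle\le(\theta-1)\rho+\delta(\theta-1)^2\qquad(1/\Theta\le\theta\le\Theta). \label{eq:flat}
\end{gather}
\end{lemma}

The proof is in Section~\ref{sec:proofs}. We apply the lemma with $\Theta=\nu_{\bar\beta}$ and $\delta=1/(2\Lambda)$.

\subsubsection{The distortion measure}
Let $\X=[K]\times\mathbb Z_N$, and let $Q_\beta$ be the product of $q_\beta$ and the uniform distribution. Set $P=Q_1$ and $\Delta=2$. For each $(\beta,v)\in[0,\bar\beta]\times\mathbb Z_N$, introduce a reproduction letter with
\begin{align}
d\bigl((z,u),(\beta,v)\bigr)=\Delta+\mu_\beta-G(z)+\frac{\rho_\beta(z)-\log k_{\rho_\beta(z)}(u-v)}{\nu_\beta}. \label{eq:dist}
\end{align}
These numbers are non-negative and bounded. For each $x'\in\X$, add a letter with distortion $0$ at $x'$ and $\log N$ elsewhere. Finally, take the closure of this set of distortion vectors, so that $\Y$ is compact. For large $N$, this source proves the following theorem.

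\begin{theorem}\label{thm:main}
Let $r\in C^2[0,E_0]$ be positive and non-decreasing. There are a finite source alphabet, a source distribution, a compact reproduction alphabet with a distortion measure, and a level $\Delta$ such that
\[
\RM(E)=r(E)\qquad\text{for all }E\in[0,E_0].
\]
For this source, $\EM(R)=\min\{E:r(E)\ge R\}$ for all $R\le r(E_0)$.
\end{theorem}

\textit{Proof:}
We first show that $R(\Delta|Q_t)\ge f_t$ for every $t\in[0,\bar\beta]$. Apply Lemma~\ref{lem:dual} with $\nu=\nu_t$ and
\[
j_t(z,u)=\rho_t(z)-\nu_t(G(z)-\mu_t),
\]
whose mean under $Q_t$ is $f_t$. For the letter $y=(s,v)$, put $\theta=\nu_t/\nu_s$. The left side of (\ref{eq:dual}) equals
\begin{align*}
\sum_zq_t(z)\,\e^{\rho_t(z)+\nu_t(\mu_t-\mu_s)}\,\e^{-\theta\rho_s(z)}\langle k_{\rho_s(z)}^{\,\theta}\rangle
&\stackrel{\rm(a)}{\le}\e^{F_t+\nu_t(\mu_t-\mu_s)+\delta(\theta-1)^2}\sum_z\e^{-\rho_s(z)}\\
&\stackrel{\rm(b)}{=}\e^{F_t-F_s+\nu_t(\mu_t-\mu_s)+\delta(\theta-1)^2}
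\ \stackrel{\rm(c)}{\le}\ 1 .
\end{align*}
Step (a) uses (\ref{eq:flat}) and the identity $q_t(z)\e^{\rho_t(z)}=\e^{F_t}$ from (\ref{eq:rho}). Step (b) uses the same identity at $s$. Step (c) follows from (\ref{eq:bregman}), because $|\theta-1|\le|\nu_t-\nu_s|$.

For a letter $x'$, the left side of (\ref{eq:dual}) is at most $(2/N)\exp(\max j_t+2\Theta)$. Neither $\max j_t$ nor $\Theta$ depends on $N$, so this is at most $1$ for all $t$ when $N$ is large. Inequality (\ref{eq:dual}) passes to the closure. Thus $R(\Delta|Q_t)\ge f_t$. Choosing $t\ge1$ with $D_t=E$ gives $\RM(E)\ge r(E)$.

For the reverse inequality, let $D(Q\|P)\le E\le E_0$, and let $\mu$ be the mean of $G$ under $Q$. For $\beta\in[0,\bar\beta]$, consider the test channel
\[
W_\beta\bigl((\beta,v)\,\big|\,(z,u)\bigr)=k_{\rho_\beta(z)}(u-v)/N .
\]
Its average distortion under $Q$ is $\Delta+\mu_\beta-\mu$. Its mutual information is at most its average divergence from the uniform distribution of $v$, which is $f_\beta+\beta(\mu-\mu_\beta)$. We also have
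\begin{align}
D(Q\|P)\ge\Ex_Q\Bigl[\log\frac{q_\beta}{q_1}\Bigr]=D_\beta+(\beta-1)(\mu_\beta-\mu). \label{eq:proj}
\end{align}
Taking $\beta=\bar\beta$ shows that $\mu\ge\mu_{\bar\beta}$. Three cases remain.
\begin{itemize}
\item If $\mu=\mu_\beta$ with $\beta\in[1,\bar\beta]$, then $D_\beta\le E$ by (\ref{eq:proj}). Hence $R(\Delta|Q)\le r(D_\beta)\le r(E)$.
\item If $\mu=\mu_\beta$ with $\beta\in[0,1]$, then $R(\Delta|Q)\le f_\beta\le r(0)$.
\item If $\mu>\mu_0$, then $W_0$ is admissible and $R(\Delta|Q)\le f_0\le r(0)$.
\end{itemize}
Therefore $\RM(E)=r(E)$. The supremum is attained at $Q_t$, which gives the formula for $\EM$. \hfill\IEEEQED

\begin{remark}
Every closed set $Z\subset[0,E_0)$ is the zero set of a smooth function $r'\ge0$. So there is a source whose jumps below the rate $r(E_0)$ span exactly the non-degenerate components of $Z$, and there may be infinitely many of them. For finite $\Y$, the function $\EM$ is definable in the real exponential field, which is o-minimal~\cite{Wilkie}, and hence has only finitely many discontinuities. Thus ``compact'' cannot be replaced by ``finite'' in Theorem~\ref{thm:main}.
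\end{remark}

\section{Counterexamples with three values or three letters}
We now turn to finite reproduction alphabets and to small source alphabets.

\subsection{Three distortion values}

\begin{theorem}\label{thm:values}
For every staircase and every sufficiently small $\epsilon>0$, there are finite alphabets $\X=\Y$, a distortion measure taking three values, and a level $\Delta$ such that $\EM$ for the uniform source follows the staircase within $\epsilon$.
\end{theorem}

\textit{Proof:}
By moving the $e_i$ slightly and reducing $\epsilon$, we may assume that each $\exp(-e_i)$ is rational. Choose $K$ and sets
\[
[K]=A_1\supset\dots\supset A_m\supset A_{m+1}=\emptyset,\qquad |A_i|=K\exp(-e_{i-1})\quad(i\le m).
\]
Put $\hat r(z)=r_i$ for $z\in A_i\setminus A_{i+1}$. Fix $\gamma>0$ with $\gamma r_m<\epsilon$. For a large number $L$, let $N_z=\lceil \e^{L\hat r(z)}\rceil$ and $N=\prod_zN_z$. Set $\X=\Y=[K]\times\mathbb Z_N$, $\Delta=L-1$, and
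\begin{align}
d\bigl((z,u),(t,v)\bigr)=
\begin{cases}
0, & u\equiv v \pmod{N_z},\\
L, & u\not\equiv v \pmod{N_z}\text{ and } t=z,\\
L+\gamma, & \text{otherwise.}
\end{cases}
\end{align}

Fix $i$, and put $R_i=\RM(e_i-\epsilon)$ and $k=|A_i|$. By Property~\ref{prop:basic}b), $R_i$ is attained by the product of a distribution $q^L$ on $[K]$ and the uniform distribution on $\mathbb Z_N$. Consider any sequence $L\to\infty$ along which $q^L$ converges to some $q$. Let $\underline r$ be the least value of $\hat r$ on the support of $q$. The divergence of $q$ from the uniform distribution is less than $e_i$, so $q$ is not supported in $A_{i+1}$. Hence $\underline r\le r_i$.

To bound $R_i$ from below, let $Q$ be uniform on $A_i\times\mathbb Z_N$. Its divergence from $P$ is $e_{i-1}$. For every $y$,
\[
\sum_xQ(x)\e^{\nu(\Delta-d(x,y))}\le \e^{\nu(L-1)-Lr_i}+\e^{-\nu(1+\gamma)}\Bigl(1+\frac{\e^{\nu\gamma}-1}{k}\Bigr).
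\]
Apply Lemma~\ref{lem:dual} with a constant $j$ and $\nu<r_i$. Letting $L\to\infty$ and then $\nu\uparrow r_i$ gives
\begin{align}
\liminf R_i\ge r_i(1+\gamma)-\log\Bigl(1+\frac{\e^{\gamma r_i}-1}{k}\Bigr)\ge r_i. \label{eq:low}
\end{align}

To bound $R_i$ from above, take $z_0$ with $q(z_0)>0$ and $\hat r(z_0)=\underline r$. Let $t_0$ maximize $q$, and put $b=1+\gamma(1-q^L(t_0))$. Use a test channel that always outputs $t=t_0$. If $z=z_0$, then with probability $b/(Lq^L(z_0))$ it draws $v$ uniformly from the residue class of $u$ modulo $N_{z_0}$. In all other cases it draws $v$ uniformly from $\mathbb Z_N$. This is well defined for large $L$.

The average distortion is at most $L(1-b/L)+b-1=\Delta$. By convexity of the divergence, the mutual information is at most $(b/L)\log N_{z_0}$. Thus
\begin{align}
\limsup R_i\le\underline r\,(1+\gamma-\gamma\max_zq(z))<\underline r+\epsilon. \label{eq:up}
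\end{align}

Comparing (\ref{eq:low}) and (\ref{eq:up}) gives first $\underline r=r_i$, and then
\[
\gamma r_i\max_zq(z)\le\frac{\e^{\gamma r_i}-1}{k}\le\frac{\gamma r_i\,\e^{\gamma r_i}}{k}.
\]
The divergence of $q$ from the uniform distribution is therefore at most
\[
\log\bigl(K\max_zq(z)\bigr)\le e_{i-1}+\gamma r_i<e_{i-1}+\epsilon .
\]
These conclusions hold along every convergent sequence. By compactness, for all large $L$ we have $|R_i-r_i|\le\epsilon$, and the maximizer has divergence at most $e_{i-1}+\epsilon$. Remark~\ref{rem:test} finishes the proof. \hfill\IEEEQED

\begin{corollary}
For every non-decreasing $F:(0,\infty)\to[0,\infty]$, there is a sequence of DMSs with finite alphabets whose exponents $\EM$ converge to $F$ at every continuity point of $F$.
\end{corollary}

\textit{Proof:}
Apply Theorem~\ref{thm:values} with $r_i=i/n$ and $e_i=\min\{F(r_i),n\}+i/n^3$ for $1\le i\le n^2$, and let $n\to\infty$. \hfill\IEEEQED

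\begin{remark}
Take $m=2$ and $r_1=1$, and choose first $e_1$ and then $r_2$ large. At $R=2$, Marton's exponent is then arbitrarily large, while its convex envelope, which is Blahut's exponent, is arbitrarily small.
\end{remark}

\subsection{Three source letters}
Let $\X$ consist of the vertices of an equilateral triangle of side $1$ in $\mathbb R^3$, labelled $-1,0,1$. Let $d$ be the squared Euclidean distance. Only $P$ and the set $\Y\subset\mathbb R^3$ of permitted reproduction points remain to be chosen.

In this subsection, $Q_\lambda$ denotes the distribution with $Q_\lambda(0)=\lambda$ and $Q_\lambda(\pm1)=(1-\lambda)/2$. We fix the following constants, which are not optimized:
\[
\Delta=0.36,\qquad R_*=10^{-4},\qquad \kappa=R_*/16,\qquad \eta=\kappa^2 .
\]

\begin{theorem}\label{thm:letters}
For this $\X$, $d$ and $\Delta$, the following statements hold.
\begin{enumerate}[a)]
\item Let $r\in C^2[0,E_0]$ be non-decreasing. For every sufficiently small $a>0$, there are a $P$ and a compact $\Y$ with $\X\subset\Y\subset\mathbb R^3$ such that $\RM(E)=R_*+a\,r(E)$ on $[0,E_0]$.
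\item Let a staircase and a sufficiently small $\epsilon>0$ be given. For every sufficiently small $a>0$, there are a $P$ and a finite $\Y$ with $\X\subset\Y\subset\mathbb R^3$ such that $R\mapsto\EM(R_*+aR)$ follows the staircase within $\epsilon$.
\end{enumerate}
In particular, a DMS with three source letters can have arbitrarily many jumps.
\end{theorem}

The theorem rests on the fact that the rate distortion function itself can be prescribed along the family $Q_\lambda$.

\begin{lemma}\label{lem:ternary}
Let $f\in C^2[0,1/2]$ satisfy $|f-R_*|,\,|f'|,\,|f''|\le\eta$. There is a compact $\Y$ with $\X\subset\Y\subset\mathbb R^3$ such that
\[
R(\Delta|Q)\le R(\Delta|Q_\lambda)=f(\lambda)\qquad\text{whenever }Q(0)=\lambda\le1/2 .
\]
\end{lemma}

\textit{Proof:}
Let $\iota(m)=\log2-h(\frac{1+m}{2})$, so that $\iota(m)\ge m^2/2$. For $s\in[0,1/2]$, define $m_s>0$ by $(1-s)\iota(m_s)=f(s)$. Then $m_s\le0.021$. For $\sigma=\pm1$, put
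\begin{gather*}
k_{s,\sigma}(x)=1+\sigma m_sx,\qquad j_s(x)=f(s)+(\mathbf 1\{x=0\}-s)f'(s),\\
\zeta_{s,\sigma}=\log k_{s,\sigma}-j_s,\qquad \nu_s=1+\kappa s .
\end{gather*}
We have $|j_s|\le2R_*$ and $|\zeta_{s,\sigma}|\le0.022$. Let $\Y$ consist of $\X$ and of points $y_{s,\sigma}$ satisfying
\begin{align}
d(x,y_{s,\sigma})=\Delta-\zeta_{s,\sigma}(x)/\nu_s .
\end{align}

Such points exist and can be chosen continuously in $s$. Indeed, three numbers $d_x$ with mean $\bar d$ are the squared distances from the vertices to a point at squared height
\[
\bar d-\frac13-\frac12\sum_x(d_x-\bar d)^2
\]
above the plane of the triangle, provided this quantity is non-negative. Here it is at least $0.338-\frac13-\frac32(0.022)^2>0$.

Let $Q(0)=s$, and use the test channel $W(y_{s,\sigma}|x)=k_{s,\sigma}(x)/2$. Both $\log k_{s,\sigma}(X)$ and $j_s(X)$ have mean $f(s)$. So the average distortion is $\Delta$, and the mutual information is at most $f(s)$. This proves $R(\Delta|Q)\le f(s)$.

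It remains to verify (\ref{eq:dual}) for $(Q_t,\nu_t,j_t)$. For $y\in\X$ we have $Q_t(y)\le1/2$, so the left side is at most
\[
\e^{2R_*+\kappa+0.36}\,(1+\e^{-1})/2<0.99 .
\]
For $y=y_{s,\sigma}$, put $u=t-s$ and $V=Q_tk_{s,\sigma}$. This $V$ is a distribution with $V(0)=t$. The left side of (\ref{eq:dual}) equals $\Ex_V[\e^S]$, where
\[
S=j_t-j_s+\frac{\kappa u}{\nu_s}\,\zeta_{s,\sigma},\qquad |S|\le(\eta+\kappa)|u| .
\]
Direct calculation gives
\begin{align*}
\Ex_V[j_t-j_s]&=f(t)-f(s)-uf'(s)\le\eta u^2/2,\\
\Ex_V[\zeta_{s,\sigma}]&=(1-t)\iota(m_s)-f(s)-uf'(s)=-u\,\bigl(\iota(m_s)+f'(s)\bigr).
\end{align*}
Moreover, $\iota(m_s)+f'(s)\ge R_*/2$ and $\nu_s\le2$. Since $\e^S\le1+S+S^2$ for $|S|\le1$,
\[
\Ex_V[\e^S]\le1+u^2\Bigl(\frac\eta2-\frac{\kappa R_*}{4}+(\eta+\kappa)^2\Bigr)\le1-2\kappa^2u^2\le1 .
\]
Lemma~\ref{lem:dual} now gives $R(\Delta|Q_t)\ge f(t)$. \hfill\IEEEQED

\textit{Proof of Theorem~\ref{thm:letters}:}
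In part b), set $E_0=e_m$. In both parts take $P=Q_\xi$, where $\xi\in(0,1/2)$ solves $D_2(1/2\|\xi)=E_0$. If $Q(0)=\lambda$, then
\[
D(Q\|P)\ge D(Q_\lambda\|P)=D_2(\lambda\|\xi).
\]
In particular, $D(Q\|P)\le E_0$ implies $\lambda\le1/2$.

a) Choose $\xi'\in(0,\xi)$ with $D_2(\xi'\|\xi)\le E_0$. Take a smooth function $\chi$ with values in $[0,1]$ that equals $0$ on $[0,\xi']$ and $1$ on $[\xi,1/2]$. For small $a$, Lemma~\ref{lem:ternary} applies to
\[
f(\lambda)=R_*+a\,r\bigl(\chi(\lambda)D_2(\lambda\|\xi)\bigr).
\]
Hence $\RM(E)=\max\{f(\lambda):D_2(\lambda\|\xi)\le E\}=R_*+a\,r(E)$.

b) For $1\le i\le m$, let $\chi_i\ge0$ be a smooth function on $[0,1/2]$ with maximum $1$, supported where $|D_2(\lambda\|\xi)-e_{i-1}|<\epsilon$. These supports are disjoint. For small $a$, apply Lemma~\ref{lem:ternary} to $f=R_*+a\sum_ir_i\chi_i$.

Now keep only $\X$ and the points $y_{s,\pm1}$ with $s$ in a finite grid. This cannot lower the rate distortion function. Rounding the output of our test channel to the grid raises its distortion by at most an arbitrarily small $\delta$. Mixing with the identity channel, with weight $\delta/(\Delta+\delta)$, restores the level $\Delta$ and adds at most $(\delta/\Delta)\log3$ to the rate. For a fine grid we thus have
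\[
R(\Delta|Q)\le f(Q(0))+a\epsilon\quad(Q(0)\le1/2),\qquad R(\Delta|Q_\lambda)\ge f(\lambda).
\]

Where $D_2(\lambda\|\xi)\le e_i-\epsilon$, the functions $\chi_{i+1},\dots,\chi_m$ vanish. Hence $\RM(e_i-\epsilon)$ lies between $R_*+ar_i$ and $R_*+a(r_i+\epsilon)$. By Property~\ref{prop:basic}b), it is attained at some $Q_\lambda$. Since $r_i-\epsilon>r_{i-1}$, this $\lambda$ lies in the support of $\chi_i$. So $D(Q_\lambda\|P)<e_{i-1}+\epsilon$, and Remark~\ref{rem:test} applies. \hfill\IEEEQED

\section{Rates at which the exponent is discontinuous}\label{sec:jump}
In this section $\Y$ is finite. We show that the number three in the previous section cannot be lowered, and we determine the optimal exponent at a discontinuity. Define
\begin{align}
T(\nu,Q)=\max_y\sum_xQ(x)\e^{-\nu d(x,y)},\qquad
\val(\nu)=\min_QT(\nu,Q),\qquad
\Phi(\nu)=-\log\val(\nu)-\nu\Delta .
\end{align}
Thus $\val(\nu)$ is the value of the matrix game with entries $\e^{-\nu d(x,y)}$.

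\begin{lemma}\label{lem:local}
\begin{enumerate}[a)]
\item For all $Q$ and $\nu\ge0$, we have $-\log T(\nu,Q)-\nu\Delta\le R(\Delta|Q)\le\sup\Phi$.
\item Suppose that $R>0$ and $\EM(R)<\EM(R+)$, and let $Q$ attain $\EM(R)$. Then $R(\Delta|\cdot)\le R$ in a neighborhood of $Q$, and there is a $\nu_0>0$ with
\begin{align}
T(\nu_0,Q)=\val(\nu_0)=\e^{-R-\nu_0\Delta}. \label{eq:local}
\end{align}
\end{enumerate}
\end{lemma}

\textit{Proof:}
Jensen's inequality gives $g(\nu,Q)\ge-\log T(\nu,Q)$. By the minimax theorem, some $p^*$ satisfies $\sum_yp^*(y)\e^{-\nu d(x,y)}\ge\val(\nu)$ for all $x$. So $g(\nu,Q)\le-\log\val(\nu)$. This proves a), and also $\max_Qg(\nu,Q)=-\log\val(\nu)$.

For b), every $Q'$ near $Q$ has $D(Q'\|P)<\EM(R+)$, and therefore $R(\Delta|Q')\le R$. In particular, $R(\Delta|Q)=R$. Let $\nu_0$ attain (\ref{eq:param}) for $Q$. It is positive because $R>0$. Then $Q$ is a local maximum of the concave function $g(\nu_0,\cdot)$, hence a global one. Thus $R+\nu_0\Delta=g(\nu_0,Q)=-\log\val(\nu_0)$.

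It follows that $p^*$ attains the minimum defining $g(\nu_0,Q)$, and that $\sum_yp^*(y)\e^{-\nu_0d(x,y)}=\val(\nu_0)$ whenever $Q(x)>0$. The derivative of the objective at $p^*$ toward each point mass is non-negative, which says that $T(\nu_0,Q)\le\val(\nu_0)$. \hfill\IEEEQED

The next lemma is proved in Section~\ref{sec:proofs}. It uses the assumption that each source letter has a reproduction of zero distortion.

\begin{lemma}\label{lem:concave}
If $|\X|=2$, then $-\log\val(\nu)$ is concave in $\nu\ge0$.
\end{lemma}

\begin{theorem}\label{thm:two}
Let $\Y$ be finite, and let the assumptions of Section~\ref{sec:def} hold. If $|\X|=2$, or if $d$ takes only two values, then $\EM$ is continuous on $(0,R_{\max})$.
\end{theorem}

\textit{Proof:}
Suppose that $R$ is a jump, and take $Q$ and $\nu_0$ from Lemma~\ref{lem:local}. Then $\Phi(\nu_0)=R<R_{\max}\le\sup\Phi$.

If $d$ takes the values $0$ and $a$, then
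\[
T(\nu,Q')=\e^{-\nu a}+(1-\e^{-\nu a})\max_yQ'\{x:d(x,y)=0\}.
\]
So $Q$ minimizes $T(\nu,\cdot)$ for every $\nu$. Lemma~\ref{lem:local}a) gives $R(\Delta|Q)\ge\sup\Phi>R$, a contradiction.

Now let $|\X|=2$. Since $\Phi$ is concave, there are $\nu_l\to\nu_0$ with $\Phi(\nu_l)>R$. Let $Q_l$ minimize $T(\nu_l,\cdot)$. Then $R(\Delta|Q_l)>R$, so the $Q_l$ stay away from $Q$. A limit point $Q'\ne Q$ of this sequence minimizes $T(\nu_0,\cdot)$. By convexity, $T(\nu_0,\cdot)$ is constant on the segment from $Q$ to $Q'$.

Let $Q''$ be an interior point of the segment, and let $y$ attain $T(\nu_0,Q'')$. The affine function associated with $y$ has an interior maximum on the segment, so it is constant. As $|\X|=2$, this means $d(0,y)=d(1,y)=\Delta+R/\nu_0$. For $\nu$ slightly larger than $\nu_0$, such letters still attain $T(\nu,Q'')$. Hence $R(\Delta|Q'')\ge\nu R/\nu_0>R$. Taking $Q''$ close to $Q$ gives a contradiction. \hfill\IEEEQED

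At a discontinuity the two sides of (\ref{eq:marton}) differ. The following theorem shows that codes with $\e^{nR}$ words attain the lower value, and that polynomially more words cross the whole gap. Part b) is a routine consequence of type covering and is included for contrast.

\begin{theorem}\label{thm:atjump}
Let $\Y$ be finite, let the assumptions of Section~\ref{sec:def} hold, and let $n^{-1}\log M_n\to R>0$.
\begin{enumerate}[a)]
\item If $M_n=o(\sqrt n\,\e^{nR})$, then $-n^{-1}\log P_{\rm e}(n,M_n)\to\EM(R)$.
\item There is a constant $c=c(|\X|,|\Y|)$ such that, if $M_n\ge n^c\e^{nR}$, then $-n^{-1}\log P_{\rm e}(n,M_n)\to\EM(R+)$.
\end{enumerate}
\end{theorem}

\textit{Proof:}
Part b) is proved in the Appendix. For a), by (\ref{eq:marton}) we may assume $\EM(R)<\EM(R+)$. Take $Q$ and $\nu=\nu_0$ from Lemma~\ref{lem:local}.

Fix a word $y^n$, and put $S=\sum_id(X_i,y_i)$. Let $V$ be the product distribution whose $i$th factor is proportional to $Q(x)\e^{-\nu d(x,y_i)}$. By (\ref{eq:local}),
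\begin{align}
Q^n\{S\le n\Delta\}\le\e^{-nR}\,\Ex_V\bigl[\e^{\nu(S-n\Delta)}\mathbf 1\{S\le n\Delta\}\bigr]. \label{eq:ball}
\end{align}
If $d(\cdot,y)$ is constant on the support of $Q$, then (\ref{eq:local}) shows that the constant is at least $\Delta+R/\nu$. So either the left side of (\ref{eq:ball}) is zero, or at least $nR/(R+\nu\Delta)$ terms of $S$ are non-degenerate.

In the second case, the variance of $S$ under $V$ is at least a positive constant times $n$. By the Berry--Esseen theorem, $S$ falls in any interval of length $1$ with $V$-probability $O(n^{-1/2})$, uniformly in $y^n$. Summing a geometric series in (\ref{eq:ball}) gives
\[
Q^n\{S\le n\Delta\}=O(n^{-1/2}\e^{-nR}).
\]

Consequently, the set $A_n$ of words left uncovered by an optimal code satisfies $Q^n(A_n)\to1$. The data processing inequality gives
\[
nD(Q\|P)\ge-Q^n(A_n)\log P^n(A_n)-\log2 .
\]
Hence the upper limit in (\ref{eq:marton}) is at most $D(Q\|P)=\EM(R)$. \hfill\IEEEQED

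\begin{remark}
The factor $n^{-1/2}$ is of Bahadur--Rao type and is familiar from refined asymptotics of lossy coding~\cite{ZYW,KostinaVerdu,Tan}. It decides the exponent here because (\ref{eq:local}) holds for all reproduction letters at once. We have not determined where, between the factors $\sqrt n$ and $n^c$, the exponent changes.
\end{remark}

\section{Proofs of Lemmas~\ref{lem:kernel} and~\ref{lem:concave}}\label{sec:proofs}

\textit{Proof of Lemma~\ref{lem:kernel}:}
Put $\pi=(\lfloor N\e^{-\rho}\rfloor-1)/N$, so that $1/N\le\e^{-\rho}-\pi\le2/N$. Let $k$ have average $1$ and be proportional to $1$ on $\pi N$ points and to $\e^{-B}$ on the others. As $B$ goes from $0$ to $\infty$, $\langle k\log k\rangle$ moves continuously from $0$ to $\log(1/\pi)\ge\rho+1/N$. Choose $B$ so that it equals $\rho$.

For fixed $N$, the number $\pi$ takes finitely many values, so the margin $1/N$ keeps $B$ bounded uniformly in $\rho$. Also, $\log k\le\log(1/\pi)\le\rho+1$ for large $N$.

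From $\rho\le\log\max k=-\log(\pi+(1-\pi)\e^{-B})$ we get $(1-\pi)\e^{-B}\le2/N$. Thus $B\to\infty$ as $N\to\infty$, uniformly in $\rho$.

The function $\theta\mapsto\log\langle k^\theta\rangle$ has value $0$ and slope $\rho$ at $\theta=1$. Its second derivative is the variance of $\log k$ under the distribution proportional to $k^\theta$. For $\theta\ge1/\Theta$ this is at most $B^2\e^{-B/\Theta}/\pi$, which tends to zero uniformly. Taylor's formula gives (\ref{eq:flat}). \hfill\IEEEQED

For Lemma~\ref{lem:concave} we need a Jensen-type inequality for a function that is not convex. Write $\ell(b)=\log\frac{b}{1-b}=-h'(b)$.

\begin{property}\label{prop:chord}
Let $0<b_1<q<b_2<1$ satisfy
\begin{align}
b_2\le\frac{q}{1-q},\qquad 1-b_1\le\frac{1-q}{q}. \label{eq:norm}
\end{align}
Write $q=p_1b_1+p_2b_2$ with $p_1+p_2=1$. Let $c$ be the mean of $\ell$ over $[b_1,b_2]$, and put $\Psi(b)=b(1-b)(\ell(b)-c)^2$. Then
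\[
\Psi(q)\le p_1\Psi(b_1)+p_2\Psi(b_2).
\]
\end{property}

\textit{Proof of Property~\ref{prop:chord}:}
The case $\ell(q)=c$ is trivial. By the symmetry $b\mapsto1-b$, we may assume $\ell(q)<c$. Put $U(b)=\Psi(b)/(b_2-b)$. Since $p_1=(b_2-q)/(b_2-b_1)$, it suffices to prove $U(q)\le U(b_1)$.

Let $b\in[b_1,q]$ and $t=b/b_2$. Because $\ell$ is increasing, $c$ is at most the mean of $\ell$ over $[b,b_2]$. Therefore
\[
0<c-\ell(b)\le\frac1{b_2-b}\int_b^{b_2}\frac{b_2-u}{u(1-u)}\,du\le\frac{\log(1/t)}{1-b},
\]
where the last step uses that $(b_2-u)/(1-u)$ decreases in $u$. It follows that
\[
b(1-b)\frac{U'(b)}{U(b)}=1-2b+\frac{b(1-b)}{b_2-b}-\frac2{c-\ell(b)}
\le(1-b)\Bigl(\frac1{1-t}-\frac2{\log(1/t)}\Bigr).
\]
By convexity, $\log(1/t)\le2(1-t)$ on $[1/4,1]$. So $U$ is non-increasing on $[\max\{b_1,b_2/4\},q]$. This settles the case $\tau:=b_1/b_2\ge1/4$.

Suppose that $\tau<1/4$. By (\ref{eq:norm}), $q_0=b_2/(1+b_2)$ lies in $[b_2/2,q]$. Put
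\[
\gamma=c-\ell(q_0)=c-\log b_2>0,\qquad \omega=\log\frac{1-\tau}{\tau}>1 .
\]
For $0<t<1$, we have $\log t-\log(1-b_2t)\le b_2\,\ell(t)$. Averaging over $t\in[\tau,1]$ gives $\gamma\le b_2h(\tau)/(1-\tau)$. Also, $h(\tau)=\tau\omega-\log(1-\tau)\le3\tau\omega$. Hence $\gamma\le4b_2\tau\omega$, and
\[
U(q)\le U(q_0)=\frac{\gamma^2}{b_2(1+b_2)}\le4\tau\gamma\omega\le\tau(\gamma+\omega)^2 .
\]
On the other hand, $b_1\le\tau$ implies
\[
U(b_1)=\tau\,\frac{1-b_1}{1-\tau}\Bigl(\gamma+\log\frac{1-b_1}{\tau}\Bigr)^2\ge\tau(\gamma+\omega)^2 .
\]
Thus $U(q)\le U(b_1)$. \hfill\IEEEQED

\textit{Proof of Lemma~\ref{lem:concave}:}
Let $\X=\{0,1\}$ and $\varphi=-\log\val$. For each $\nu_0>0$, we shall find a $C^2$ function $\psi\ge\varphi$ near $\nu_0$ with $\psi(\nu_0)=\varphi(\nu_0)$ and $\psi''(\nu_0)\le0$.

This is enough. If $\varphi$ were not concave, then for some affine function $A$ and some $\delta>0$, the function $\varphi-A-\delta\nu^2$ would have an interior local minimum. At that point we would have $\psi''\ge2\delta$.

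Rescaling $d$, assume that $\nu_0=1$, and write $v=\val(1)$. If a single letter $y$ is an optimal strategy of the maximizing player, take $\psi(\nu)=\nu\max_xd(x,y)$.

Otherwise, let $Q$ minimize $T(1,\cdot)$. The columns $\e^{-d(\cdot,y)}$ used by an optimal strategy all have $Q$-average $v$, so they lie on a line in $\mathbb R^2$. Hence some optimal strategy $(p_1,p_2)$ uses only two letters $y_1,y_2$. Neither letter is optimal alone, so after relabelling them,
\[
\e^{-d(1,y_1)}<v<\e^{-d(0,y_1)},\qquad \e^{-d(0,y_2)}<v<\e^{-d(1,y_2)} .
\]
Thus $Q$ has full support, and the $2\times2$ game is nonsingular and completely mixed for $\nu$ near $1$. Its value is $1/(w_0+w_1)$, where $w_0(\nu),w_1(\nu)>0$ solve
\begin{align}
\sum_xw_x(\nu)\e^{-\nu d(x,y_i)}=1\qquad(i=1,2). \label{eq:w}
\end{align}
Take $\psi=\log(w_0+w_1)$. Then $\psi\ge\varphi$, with equality at $\nu=1$, where $w_x=Q(x)/v$. From now on, all quantities are evaluated at $\nu=1$.

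Let $Y=y_i$ with probability $p_i$, and let $X$ have the conditional distribution $V(x|y_i)=w_x\e^{-d(x,y_i)}$. Then $X\sim Q$. Put $q=Q(1)$ and $b_i=V(1|y_i)$, so that $0<b_1<q<b_2<1$.

The inequality $\sum_xw_x\e^{-d(x,y)}\le1$ holds for every $y\in\Y$. Applying it to the letters of zero distortion gives $w_0,w_1\le1$. Therefore
\[
b_2\le w_1\le w_1/w_0,\qquad 1-b_1\le w_0\le w_0/w_1,
\]
which is (\ref{eq:norm}).

Let $\alpha_x=(\log w_x)'$. Differentiating (\ref{eq:w}) once and twice gives
\[
\Ex[\alpha_X-d(X,Y)\mid Y]=0,\qquad \Ex[\alpha'_X+(\alpha_X-d(X,Y))^2\mid Y]=0 .
\]
Consequently,
\begin{align}
\psi''=\mathrm{Var}(\alpha_X)+\Ex[\alpha'_X]=\mathrm{Var}(\alpha_X)-\Ex\bigl[\mathrm{Var}(\alpha_X-d(X,Y)\mid Y)\bigr]. \label{eq:second}
\end{align}
Since $d(x,y_i)=\log w_x-\log V(x|y_i)$, the first identity reads $\Ex[\alpha_X-\log w_X\mid Y=y_i]=h(b_i)$. Subtracting the cases $i=1,2$ shows that $\alpha_1-\alpha_0=\ell(q)-c$, with $c$ as in Property~\ref{prop:chord}. The values of $\alpha_x-d(x,y_i)$ at $x=1$ and $x=0$ then differ by $\ell(b_i)-c$. So (\ref{eq:second}) becomes
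\[
\psi''=\Psi(q)-p_1\Psi(b_1)-p_2\Psi(b_2),
\]
which is non-positive by Property~\ref{prop:chord}. \hfill\IEEEQED

\begin{thebibliography}{99}
\bibitem{Marton} K. Marton, ``Error exponent for source coding with a fidelity criterion,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, no.~2, 1974.
\bibitem{Ahlswede} R. Ahlswede, ``Extremal properties of rate-distortion functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, no.~1, 1990.
\bibitem{Arimoto} S. Arimoto, ``Computation of random coding exponent functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, no.~6, 1976.
\bibitem{Blahut} R. E. Blahut, ``Hypothesis testing and information theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, no.~4, 1974.
\bibitem{ArikanMerhav} E. Arikan and N. Merhav, ``Guessing subject to distortion,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~3, 1998.
\bibitem{Jitsumatsu} Y. Jitsumatsu, ``Computing the optimal error exponential function for fixed-length lossy coding in discrete memoryless sources,'' arXiv:2304.11558, 2023.
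\bibitem{JitsumatsuLong} Y. Jitsumatsu, ``Computation of the optimal error exponent function for fixed-length lossy source coding in discrete memoryless sources,'' arXiv:2312.03784, 2023.
\bibitem{Harutyunyan} A. N. Harutyunyan and E. A. Haroutunian, ``On properties of rate-reliability-distortion functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~11, 2004.
\bibitem{Ye} J. Ye, S. Wu, L. Chen, W. Zhang, H. Wu, and H. Wu, ``Efficient computation of Marton's error exponent via constraint decoupling,'' arXiv:2507.19816, 2025.
\bibitem{Gastpar} M. Gastpar, B. Rimoldi, and M. Vetterli, ``To code, or not to code: Lossy source-channel communication revisited,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~5, 2003.
\bibitem{Martinian} E. Martinian, G. W. Wornell, and R. Zamir, ``Source coding with distortion side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~10, 2008.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.
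\bibitem{Berger} T. Berger, \emph{Rate Distortion Theory}. Prentice-Hall, 1971.
\bibitem{Wilkie} A. J. Wilkie, ``Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function,'' \emph{J. Amer. Math. Soc.}, vol.~9, 1996.
\bibitem{ZYW} Z. Zhang, E.-H. Yang, and V. K. Wei, ``The redundancy of source coding with a fidelity criterion. Part one: Known statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~1, 1997.
\bibitem{KostinaVerdu} V. Kostina and S. Verd\'u, ``Fixed-length lossy compression in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~6, 2012.
\bibitem{Tan} V. Y. F. Tan, ``Third-order asymptotics for fixed-length lossy compression of discrete memoryless sources,'' arXiv:2611.13573, 2026.
\end{thebibliography}

\appendix[Proofs of Lemma~\ref{lem:dual} and Theorem~\ref{thm:atjump}b)]
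Both arguments are standard.

\textit{Proof of Lemma~\ref{lem:dual}:}
Take an admissible test channel, and let $V_y$ be the conditional distribution of $X$ given $Y=y$. By (\ref{eq:dual}) and the log-sum inequality,
\[
D(V_y\|Q)\ge\sum_xV_y(x)\,[\,j(x)+\nu(\Delta-d(x,y))\,].
\]
Averaging over $y$ gives $I(X;Y)\ge\Ex_Q[j]$. \hfill\IEEEQED

\textit{Proof of Theorem~\ref{thm:atjump}b):}
Let $Q$ be an $n$-type with $R(\Delta|Q)\le R$, and let $J$ be a joint distribution attaining $R(\Delta|Q)$. In each row $x$, round the entries of $J$ down to multiples of $1/n$ and move the remainder to a letter of zero distortion. The result is a joint type $J'$ with first marginal $Q$ and average distortion at most $\Delta$. Its mutual information $I'$ is at most $R+O(n^{-1}\log n)$, with a constant depending only on the alphabet sizes.

A word drawn uniformly from the type class of the second marginal of $J'$ covers a given word of type $Q$ with probability at least $(n+1)^{-|\X||\Y|}\e^{-nI'}$. A union bound over at most $|\X|^n$ source words shows that $n^{O(1)}\e^{nR}$ codewords cover the type class. Taking the union over types, $n^c\e^{nR}$ codewords cover every type class with $R(\Delta|Q)\le R$.

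Each remaining type has divergence at least $\EM(R+)$ from $P$. Hence $P_{\rm e}(n,M_n)\le(n+1)^{|\X|}\e^{-n\EM(R+)}$. The matching bound is (\ref{eq:marton}). \hfill\IEEEQED

\end{document}
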